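\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{E_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cone}{\mathbb{C}}
\newcommand{\re}{\underline{\phi}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks

\title{\bf High-Dimensional Expected Shortfall Regression:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step expected shortfall regression fits least squares to responses generated by a preliminary quantile regression. For the lasso-penalized version, Zhang, He, Tan and Zhou proved non-asymptotic error bounds and the asymptotic normality of a debiased estimator by controlling three empirical processes. We give simpler proofs. The nonlinear part of the error in the generated response has a fixed sign, and the optimality of the quantile fit bounds its sample average. This yields asymptotic normality, under the original conditions and sparsity requirement, from Bernstein's inequality and the classical central limit theorem. The same idea yields the error bounds, with one constant in the penalty equal to 14, the value given by the original proof. A short extra step, our only use of empirical process theory, recovers the printed value 7.
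\end{abstract}

\section{Introduction}

In risk management and in health studies, one often asks how covariates affect the worst outcomes, and the candidate covariates may outnumber the observations. A standard summary of the worst outcomes is the expected shortfall (ES). If $Y$ has quantile function $u\mapsto\mathcal Q_u(Y)$, its lower ES at level $\tau\in(0,1)$ is
\[
\mathcal S_\tau(Y)=\frac1\tau\int_0^\tau \mathcal Q_u(Y)\,{\rm d}u .
\]

No loss function identifies the ES on its own \citep{G2011}, although the ES and the quantile can be identified together \citep{FZ2016}. \cite{B2020} therefore fits a quantile regression first, and uses it to generate responses for a least squares fit. \cite{HTZ2023} analyze this method in growing dimension. \cite{ZHTZ}, abbreviated ZHTZ below, add an $\ell_1$-penalty to both steps. They prove non-asymptotic error bounds and then their main inferential result, the asymptotic normality of a debiased estimator. Subsequent work treats heavy-tailed errors \citep{W2025}, streaming data \citep{R2026,W2026} and backtesting \citep{D2026}.

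The difficulty is that the generated responses depend on the whole sample through a non-smooth function. A Lipschitz bound, as in \cite{B2024}, gives a rate of convergence. However, it is of first order in the quantile error, which is too large for root-$n$ inference. ZHTZ obtain a second-order bound by working uniformly over a neighborhood of the true quantile coefficient. Their route to normality uses six technical lemmas. Three of these bound suprema of empirical processes, for the generated responses, the quantile loss and the Gram matrix. All three use symmetrization and contraction, and the last also uses a smooth truncation and Bousquet's inequality.

In this article, we show that none of these tools is needed for normality. Up to a sign and a term free of parameters, the generated response is the loss that the first step minimizes. The optimality of the first step therefore controls the error passed to the second (Section~\ref{sec:idea}), and only finitely many averages of independent variables remain to be bounded. We have not seen this argument in the ES literature. We also prove the required rates for all three penalized estimators, so no result on the lasso or on quantile regression is assumed.

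Several ingredients are known. The link between the ES and the quantile loss is due to \cite{RU2000} and \cite{BKK2004}, and our nonnegative remainder is the one in the identity of \cite{K1998}. Linearizing at a penalized population minimizer is a device from the stability theory of support vector machines \citep[Chapter~5]{SC2008}. Maurey's sampling argument \citep{P1981} was applied to restricted eigenvalues by \cite{O2016} and \cite{LM2017}, and Lemma~\ref{lem:re} is a variant of their argument. The rate for penalized quantile regression is due to \cite{BC2011}; our proof of it combines Maurey's argument with the idea behind the convexity lemma of \cite{P1991}. The lasso calculation adapts that of \cite{BRT2009}, and we use the optimality conditions of the projection step as in \cite{ZZ2014} and \cite{G2014}.

\section{Preliminaries}

We observe $n$ independent copies of $(Y,X)\in\RR\times\RR^p$, where $p\ge2$. Subscripts on $X$ denote coordinates, $X_1=1$ is the intercept, and $X_{-j}$ omits the $j$th coordinate. We write $\En$ for the sample average, with any estimators held fixed. The model is
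\begin{equation}\label{model}
\mathcal Q_\tau(Y|X)=X^\T\beta^*,\qquad \mathcal S_\tau(Y|X)=X^\T\theta^*,
\end{equation}
and the conditional distribution of $Y$ is continuous. Let $\varepsilon=Y-X^\T\beta^*$ and $\varepsilon_-=\min(\varepsilon,0)$. With the quantile loss $\rho_\tau(y)=\max\{\tau y,(\tau-1)y\}$, the generated response is
\begin{equation}\label{Z}
Z(\beta)=\min(Y-X^\T\beta,0)+\tau X^\T\beta=\tau Y-\rho_\tau(Y-X^\T\beta).
\end{equation}
Under \eqref{model}, the variables
\[
\psi=\tau-\ind(\varepsilon\le0),\qquad e=Z(\beta^*)-\tau X^\T\theta^*=\varepsilon_--E(\varepsilon_-|X)
\]
have conditional mean zero given $X$.

Put $\Sigma=E(XX^\T)$, $\sigma_X^2=\max_l E(X_l^2)$, $\|v\|_\Sigma^2=v^\T\Sigma v$ and $\|v\|_n^2=\En(X^\T v)^2$. For an index set $S$, let $\cone(S)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$.

\section{Methodology}

\subsection{The estimators}

Given nonrandom penalties $\lambda_q,\lambda_e,\lambda_m>0$ and a coordinate $j$ of interest, ZHTZ compute
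\begin{align}
\hat\beta&\in\argmin_{\beta\in\RR^p}\ \En\rho_\tau(Y-X^\T\beta)+\lambda_q\|\beta\|_1,\label{qr}\\
\hat\theta&\in\argmin_{\theta\in\RR^p}\ \tfrac12\En\{Z(\hat\beta)-\tau X^\T\theta\}^2+\tau\lambda_e\|\theta\|_1,\label{es}\\
\hat\gamma&\in\argmin_{\gamma\in\RR^{p-1}}\ \tfrac12\En(X_j-X_{-j}^\T\gamma)^2+\lambda_m\|\gamma\|_1.\label{proj}
\end{align}
With $\hat\omega=X_j-X_{-j}^\T\hat\gamma$, their decorrelated score and debiased estimator are
\begin{equation}\label{debias}
S_n(\theta_j,\theta_{-j})=\En\big[\hat\omega\{Z(\hat\beta)-\tau X^\T\theta\}\big],\qquad
\widetilde\theta_j=\hat\theta_j+\frac{S_n(\hat\theta_j,\hat\theta_{-j})}{\tau\En(X_j\hat\omega)} .
\end{equation}
The score test of $\theta_j^*=c_0$ uses $\hat\theta_{-j}(c_0)$, which solves \eqref{es} under the constraint $\theta_j=c_0$.

\subsection{The convexity argument}\label{sec:idea}

Write $\hat\delta=\hat\beta-\beta^*$. The first step enters the second only through $D=Z(\hat\beta)-Z(\beta^*)$, and we need to bound averages $\En(wD)$ for bounded weights $w$.

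Fix a nonrandom point $\bar\beta=\beta^*+\bar\delta$, and subtract from the quantile loss its tangent at that point:
\[
\bar\psi=\tau-\ind(\varepsilon\le X^\T\bar\delta),\qquad
\bar B(\delta)=\rho_\tau(\varepsilon-X^\T\delta)-\bar\psi\cdot(\varepsilon-X^\T\delta).
\]
The function $\bar B$ is convex and nonnegative, and $\bar B(\bar\delta)=0$. By \eqref{Z},
\begin{equation}\label{key1}
D=\bar B(0)+\bar\psi X^\T\hat\delta-\bar B(\hat\delta).
\end{equation}
Comparing the values of the objective \eqref{qr} at $\hat\beta$ and at $\bar\beta$ gives
\begin{equation}\label{key2}
\En\bar B(\hat\delta)\le\{\En(\bar\psi X)\}^\T(\hat\delta-\bar\delta)+\lambda_q(\|\bar\beta\|_1-\|\hat\beta\|_1).
\end{equation}
Only the last term of \eqref{key1} is nonlinear in $\hat\delta$. Because it has a fixed sign,
\begin{equation}\label{key3}
|\En\{w\bar B(\hat\delta)\}|\le b\,\En\bar B(\hat\delta)\qquad\text{whenever }|w|\le b .
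\end{equation}
Thus \eqref{key2} bounds the nonlinear term for all weights at once.

For normality we take $\bar\delta=0$. Then $\bar\psi=\psi$, and we write $B$ for $\bar B$. For the error bounds, where $\lambda_q$ is arbitrary, we choose $\bar\beta$ so that the penalty cancels from \eqref{key2}.

\section{Theoretical analysis}

The conditions and theorems are numbered as in the arXiv version of ZHTZ. The proofs are in Section~\ref{sec:proofs}.

\begin{condition}\label{c1}
The conditional distribution function $F$ of $\varepsilon$ given $X$ is continuous, and $|F(y)-F(0)|\le f_u|y|$ for all $y$. For constants $b_\varepsilon\ge\sigma_\varepsilon>0$ and all integers $k\ge2$, we have $E(|\varepsilon_-|^k|X)\le k!\sigma_\varepsilon^2b_\varepsilon^{k-2}/2$.
\end{condition}

\begin{condition}\label{c2}
Each of $\beta^*$ and $\theta^*$ has at most $s$ nonzero entries, where $s\ge1$. The covariates satisfy $\|X\|_\infty\le b_X$, and $E(X^\T v)^4\le m_4\|v\|_\Sigma^4$ for all $v$. For some $\re>0$,
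\begin{equation}\label{RE}
\|v\|_\Sigma\ge\re\,\|v_S\|_2\qquad\text{whenever }|S|\le s\text{ and }v\in\cone(S).
\end{equation}
\end{condition}

Let $m_3$ be the least constant such that $E|X^\T v|^3\le m_3\|v\|_\Sigma^3$ for all $v$.

\begin{theorem}\label{thm:bound}
Assume Conditions~\ref{c1} and~\ref{c2}. Let $r_0,r_1,t,u>0$ and $A\ge7$, and suppose that
\begin{align*}
\lambda_e&\ge\max\big\{(5.5\sigma_X\sigma_\varepsilon+A\sigma_Xb_Xr_1)\sqrt{t/n},\ f_um_3\re s^{-1/2}r_0^2\big\},\\
n&\ge C\max\big[m_4\{\sigma_X^2\re^{-2}s\log(2p)+u\},\ (b_X/\sigma_X)^2\{\log(2p)+t\}\big],
\end{align*}
where $C$ is a large enough constant depending only on $b_\varepsilon/\sigma_\varepsilon$. Outside an event of probability at most $(2p^2+2p)e^{-t}+e^{-u}$, the inequalities $\|\hat\delta\|_\Sigma\le r_0$ and $\|\hat\delta\|_1\le r_1$ together imply
\[
\tau\|\hat\theta-\theta^*\|_\Sigma\le4\re^{-1}s^{1/2}\lambda_e,\qquad
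\tau\|\hat\theta-\theta^*\|_1\le16\re^{-2}s\lambda_e .
\]
\end{theorem}

ZHTZ state this with $A=7$ and with 20 in place of 16. We express their conditioning on the first-step error as an implication, which is how their proof uses it. The dependence of $C$ on $b_\varepsilon/\sigma_\varepsilon$ also appears in their proof.

That proof needs $\lambda_e$ to exceed twice a term that it bounds by $(4\sqrt2+4/3)\sigma_Xb_Xr_1\sqrt{t/n}$, so as written it gives $A\approx14$. Our convexity argument gives $A=14$ from Bernstein's inequality alone. To cover the printed statement, we also treat $7\le A<14$, and for that range we use the contraction inequality once.

Normality requires two more conditions.

\begin{condition}\label{c3}
Given $X$, the variable $\varepsilon$ has a density $f$ with $f(0)\ge f_l>0$ and $|f(y)-f(0)|\le l_0|y|$ for all $y$.
\end{condition}

\begin{condition}\label{c4}
The minimizer $\gamma^*$ of $E(X_j-X_{-j}^\T\gamma)^2$ has at most $s_0$ nonzero entries, where $s_0\ge1$. The residual $\omega=X_j-X_{-j}^\T\gamma^*$ satisfies $|\omega|\le b_X$. For vectors with $v_j=0$, \eqref{RE} holds with $s_0$ in place of $s$.
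\end{condition}

In the remaining results $n,p\to\infty$, while $\tau$ and the constants in the conditions stay fixed. Put $a_n=\sqrt{\log(p)/n}$. The penalties satisfy, for a fixed $\kappa>2\sqrt2$,
\begin{equation}\label{pen}
\min\bigg\{\frac{\lambda_q}{\sqrt{\tau(1-\tau)}},\ \frac{\lambda_e}{\sigma_\varepsilon},\ \frac{\lambda_m}{b_X}\bigg\}\ge\kappa\sigma_Xa_n,
\qquad \max(\lambda_q,\lambda_e,\lambda_m)=O(a_n).
\end{equation}
This makes explicit the requirement of ZHTZ that the penalties be of order $a_n$. It includes the choices in their proof, which obey the lower bounds of their Corollary~4.1 and Proposition~4.2.

\begin{proposition}\label{prop:qr}
Assume Conditions~\ref{c1}--\ref{c3} and \eqref{pen}, and let $sa_n\to0$. Then $\|\hat\delta\|_1=O_p(sa_n)$ and $\En B(\hat\delta)=O_p(sa_n^2)$.
\end{proposition}

The second bound is what makes the first step negligible. Let $\sigma_\omega^2=E(\omega^2)$ and $\sigma_{\rm s}^2=E\{\omega^2\,{\rm var}(\varepsilon_-|X)\}$. If these depend on $n$, the limits below are taken along any sequence on which they converge.

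\begin{theorem}\label{thm:score}
Assume Conditions~\ref{c1}--\ref{c4} and \eqref{pen}, and let $\max(s,s_0)\log(p)=o(n^{1/2})$. If $\check\theta_{-j}$ is either $\hat\theta_{-j}$ or $\hat\theta_{-j}(\theta_j^*)$, then
\[
S_n(\theta_j^*,\check\theta_{-j})=\En(\omega e)+O_p\{\max(s,s_0)\log(p)/n\},
\]
and $n^{1/2}S_n(\theta_j^*,\check\theta_{-j})\to\cN(0,\sigma_{\rm s}^2)$ in distribution.
\end{theorem}

\begin{theorem}\label{thm:clt}
Under the assumptions of Theorem~\ref{thm:score}, if $\sigma_\omega^2$ is bounded away from zero, then $n^{1/2}\tau(\widetilde\theta_j-\theta_j^*)\to\cN(0,\sigma_{\rm s}^2/\sigma_\omega^4)$ in distribution.
\end{theorem}

Our proofs of Theorems~\ref{thm:score} and~\ref{thm:clt} do not use Theorem~\ref{thm:bound}. A reader interested only in normality may skip Section~\ref{sec:bound}.

\section{Discussion}

Fitting both steps on one sample is usually an obstacle, to be handled by sample splitting or by uniform bounds. Here it helps, because \eqref{key2} concerns the observations on which $D$ is averaged. The argument relies on the optimality of $\hat\beta$ in \eqref{qr} and on bounded weights, so it does not apply to an arbitrary preliminary estimator. We have not revisited the non-asymptotic quantile bound of ZHTZ or their variance estimator, since the three theorems need neither.

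\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminaries}

Put $L=s^{1/2}/\re$. By \eqref{RE}, $\|v_S\|_1\le L\|v\|_\Sigma$ whenever $|S|\le s$ and $v\in\cone(S)$. Taking $v$ to be a coordinate vector shows that $\re\le\sigma_X$.

\begin{lemma}[Bernstein's inequality; Theorem~2.10 in \citealp{BLM2013}]\label{lem:bern}
Suppose that $E(W^2)\le\nu^2$ and $E\{\max(W,0)^k\}\le k!\nu^2c^{k-2}/2$ for all integers $k\ge3$. For $x>0$, with probability at least $1-e^{-x}$,
\[
(\En-E)W\le\nu\sqrt{2x/n}+cx/n .
\]
If $W\le M$ for some $M\ge0$, one can take $c=M/3$.
\end{lemma}

For $W=\pm eX_l$ one can take $\nu=\sigma_X\sigma_\varepsilon$ and $c=2b_Xb_\varepsilon$. Indeed, $E(e^2|X)\le\sigma_\varepsilon^2$, and $e$ is a difference of two nonpositive terms, so $E(|e|^k|X)\le2E(|\varepsilon_-|^k|X)$.

The next three lemmas are proved in Section~\ref{sec:lemmas}. Let $\cM(R,k)$ be the set of averages of $k$ vertices of the $\ell_1$-ball of radius $R$, with repetitions allowed. It has at most $(2p)^k$ elements. We write $E^*$ for expectation over auxiliary randomness, with the data fixed.

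\begin{lemma}[Maurey]\label{lem:maurey}
If $\|v\|_1=R>0$, there is a random $U\in\cM(R,k)$ with $E^*U=v$,
\[
E^*\|U-v\|_\Sigma^2\le\sigma_X^2R^2/k\quad\text{and}\quad E^*\|U-v\|_n^2\le\max_l\En(X_l^2)\,R^2/k .
\]
\end{lemma}

For $\ell>0$, let $\cE(\ell)$ be the event that $\|v\|_n^2\ge\frac78\|v\|_\Sigma^2$ for all $v$ with $\|v\|_1\le28\ell\|v\|_\Sigma$.

\begin{lemma}\label{lem:re}
Assume Condition~\ref{c2}, and let $\ell\ge1/\sigma_X$ and $t,u>0$. There is an absolute constant $C_0$ such that $P\{\cE(\ell)\}\ge1-e^{-u}-pe^{-2t}$ whenever
\[
n\ge C_0\max\big[m_4\{\sigma_X^2\ell^2\log(2p)+u\},\ (b_X/\sigma_X)^2t\big].
\]
\end{lemma}

\begin{lemma}\label{lem:lasso}
Let $\vartheta\in\RR^p$ have support $S$, and let $V$ be a subspace such that $\|y_S\|_1\le\ell\|y\|_\Sigma$ on $V\cap\cone(S)$. For $\lambda>0$ and arbitrary responses $\xi$, let $v$ minimize $\frac12\En(\xi-X^\T v)^2+\lambda\|\vartheta+v\|_1$ over $V$. Suppose that $\cE(\ell)$ holds and that, for some $\eta\in[0,1]$,
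\begin{equation}\label{noise}
\En(\xi X^\T v)\le\Big(\frac12-\frac{\eta}{14}\Big)\lambda\|v\|_1+2\eta\ell\lambda\|v\|_\Sigma .
\end{equation}
Then $\|v\|_\Sigma\le4\ell\lambda$ and $\|v\|_1\le16\ell^2\lambda$.
\end{lemma}

Problem \eqref{es} has this form with $V=\RR^p$ and
\begin{equation}\label{dict}
\xi=e+D,\qquad\vartheta=\tau\theta^*,\qquad v=\tau(\hat\theta-\theta^*),\qquad\lambda=\lambda_e,\qquad\ell=L .
\end{equation}

We record two further facts. First, $B(\delta)=\int_0^{X^\T\delta}\{\ind(\varepsilon\le y)-\ind(\varepsilon\le0)\}\,{\rm d}y$. Hence $0\le B(\delta)\le b_X\|\delta\|_1$, and
\begin{equation}\label{knight}
E\{B(\delta)|X\}=\int_0^{X^\T\delta}\{F(y)-F(0)\}\,{\rm d}y\le f_u(X^\T\delta)^2/2 .
\end{equation}
Second, suppose that \eqref{pen} holds and $a_n\to0$. Apply Lemma~\ref{lem:bern} to each coordinate with $x=(1+\zeta)\log p$, for a small fixed $\zeta>0$. There is a constant $c_1<1/2$ such that, with probability tending to one,
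\begin{equation}\label{scores}
\|\En(\psi X)\|_\infty\le c_1\lambda_q,\qquad\|\En(eX)\|_\infty\le c_1\lambda_e,\qquad\|\En(\omega X_{-j})\|_\infty\le c_1\lambda_m .
\end{equation}
Only the last of these uses Condition~\ref{c4}.

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:bound}

Let $a=\sqrt{t/n}$ and $K=\{\delta:\|\delta\|_\Sigma\le r_0,\ \|\delta\|_1\le r_1\}$. We may assume that $e^t\ge2p^2+2p$. Choose $C\ge C_0$ large enough that $(b_X/\sigma_X)(b_\varepsilon/\sigma_\varepsilon)a\le1/250$.

\medskip\noindent{\sc Step 1 (Reduction).}
Apply Lemma~\ref{lem:re}, and Lemma~\ref{lem:bern} with $x=2t$. Outside an event of probability at most $e^{-u}+3pe^{-2t}\le e^{-u}+e^{-t}$, both $\cE(L)$ and $\|\En(eX)\|_\infty\le2.1\sigma_X\sigma_\varepsilon a$ hold. Note that $2.1<\frac37\cdot5.5$ and $f_um_3r_0^2\le L\lambda_e$. By Lemma~\ref{lem:lasso} and \eqref{dict}, it suffices to find $\eta\in[0,1]$ such that, outside an event of probability at most $(2p^2+p)e^{-t}$, the inclusion $\hat\delta\in K$ implies
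\begin{equation}\label{goal}
\En(DX^\T v)\le\Big(\frac12-\frac\eta{14}\Big)A\sigma_Xb_Xr_1a\|v\|_1+2\eta f_um_3r_0^2\|v\|_\Sigma\quad\text{for all }v .
\end{equation}

\medskip\noindent{\sc Step 2 (Convexity, for $A\ge14$).}
Let $\bar\delta$ minimize
\[
E\{\rho_\tau(\varepsilon-X^\T\delta)-\rho_\tau(\varepsilon)\}+\lambda_q\|\beta^*+\delta\|_1
\]
over the compact convex set $K$. Since $F$ is continuous, the expectation has gradient $-E(\bar\psi X)$ at $\bar\delta$. If $\hat\delta\in K$, first-order optimality gives
\[
\lambda_q(\|\bar\beta\|_1-\|\hat\beta\|_1)\le-\{E(\bar\psi X)\}^\T(\hat\delta-\bar\delta).
\]
Substituting this into \eqref{key2} removes the penalty:
\begin{equation}\label{cancel}
\En\bar B(\hat\delta)\le2r_1\|(\En-E)\bar\psi X\|_\infty .
\end{equation}

Put $h=\bar B(0)=(\psi-\bar\psi)\varepsilon$ and $\mu(\delta)=E\{(h+\bar\psi X^\T\delta)X\}$. The difference $\psi-\bar\psi$ vanishes unless $\varepsilon$ lies between $0$ and $X^\T\bar\delta$, which has conditional probability at most $f_u|X^\T\bar\delta|$. In particular, $|h|\le b_Xr_1$. Since $E(\psi|X)=0$, H\"older's inequality gives, for $\delta\in K$,
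\begin{equation}\label{bias}
|\mu(\delta)^\T v|\le f_uE\big\{|X^\T\bar\delta|\,(|X^\T\bar\delta|+|X^\T\delta|)\,|X^\T v|\big\}\le2f_um_3r_0^2\|v\|_\Sigma .
\end{equation}

Now apply Lemma~\ref{lem:bern} with $x=t$ to $\pm hX_l$ and $\pm\bar\psi X_lX_m$, taking $\nu=\sigma_Xb_X$, and to $\pm\bar\psi X_l$, taking $\nu=\sigma_X$. Since $X_1=1$, there are at most $p^2+3p\le2p^2+p$ distinct variables. Outside an event of the permitted probability, each centered average is at most $1.5\nu a$. Then \eqref{key1}, \eqref{key3} and \eqref{cancel} give
\begin{align*}
\|\En(DX)-\mu(\hat\delta)\|_\infty
&\le\|(\En-E)hX\|_\infty+r_1\max_{l,m}|(\En-E)\bar\psi X_lX_m|+b_X\En\bar B(\hat\delta)\\
&\le1.5\,(1+1+2)\,\sigma_Xb_Xr_1a=6\sigma_Xb_Xr_1a .
\end{align*}
Together with \eqref{bias}, this is \eqref{goal} with $\eta=1$. The theorem follows for $A\ge14$.

\medskip\noindent{\sc Step 3 (The printed constant).}
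For $7\le A<14$ we replace Step~2 by a one-sided version of the corresponding argument of ZHTZ. Let $g$ be a $b_X$-Lipschitz function with $g(0)=0$, which may depend on the observation, and attach an independent random sign $\epsilon$ to each observation. Symmetrization and the one-sided contraction inequality \citep[Theorem~11.6]{BLM2013} state that, for $z>0$ and with suprema over $\|\delta\|_1\le r_1$,
\[
Ee^{z\sup(\En-E)g(X^\T\delta)}\le Ee^{2z\sup\En\{\epsilon g(X^\T\delta)\}}\le Ee^{2zb_Xr_1\|\En(\epsilon X)\|_\infty}.
\]
Bound the last exponential by a sum over the $2p$ signed coordinates, and use $E\cosh(yX_l)\le\exp\{\sigma_X^2y^2/(2-2b_Xy)\}$ for $0<y<1/b_X$. Chernoff's bound gives, with probability at least $1-2pe^{-x}$,
\[
\sup(\En-E)g(X^\T\delta)\le2b_Xr_1\big(\sigma_X\sqrt{2x/n}+b_Xx/n\big).
\]
Take $x=1.4t$ and the $2p$ functions $g(y)=\pm X_l\{\rho_\tau(\varepsilon)-\rho_\tau(\varepsilon-y)\}$. The bound is at most $3.36\sigma_Xb_Xr_1a$. The total failure probability is at most $4p^2e^{-1.4t}\le2p^2e^{-t}$, because $e^t\ge12$.

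Finally, $Z(\beta^*+\delta)-Z(\beta^*)=\psi X^\T\delta-B(\delta)$. For $\delta\in K$, \eqref{knight} and H\"older's inequality bound the mean of its product with $X^\T v$ by $f_um_3r_0^2\|v\|_\Sigma/2$. Since $3.36<7(1/2-1/56)$, \eqref{goal} holds with $\eta=1/4$. \qed

\subsection{Proof of Proposition~\ref{prop:qr}}

Let $S$ be the support of $\beta^*$. By \eqref{key2} and \eqref{scores}, with probability tending to one,
\begin{equation}\label{basic}
0\le\En B(\hat\delta)\le\tfrac12\lambda_q(3\|\hat\delta_S\|_1-\|\hat\delta_{S^c}\|_1)\le2\lambda_q\|\hat\delta\|_1 .
\end{equation}
So $\hat\delta\in\cone(S)$, and the second claim follows from the first. Set
\[
R=1536L^2\lambda_q/f_l=O(sa_n),\qquad k=\lceil768f_u\sigma_X^2L^2/f_l\rceil=O(s).
\]
We show that $\|\hat\delta\|_1<R$ with probability tending to one.

Write $Q(y)=E\{B(y)\}$. Since $R\to0$, for large $n$ the density $f$ is at least $f_l/2$ on $[-2b_XR,2b_XR]$. Hence \eqref{knight} gives
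\begin{equation}\label{quad}
f_l\|y\|_\Sigma^2/4\le Q(y)\le f_u\|y\|_\Sigma^2/2\qquad\text{for }\|y\|_1\le2R .
\end{equation}
Consider the points $y=z/2$ and $y=z-z'$ with $z,z'\in\cM(R,k)$. There are at most $2(2p)^{2k}$ of them, and $0\le B(y)\le2b_XR$ for each. Apply Lemma~\ref{lem:bern} to $\pm B(y)$ with $\nu^2=2b_XRQ(y)$ and $x=3k\log(2p)$. With probability at least $1-4(2p)^{-k}$, all these points satisfy
\begin{equation}\label{net}
|\En B(y)-Q(y)|\le Q(y)/2+Rd_n,\qquad d_n=3b_Xx/n=O(sa_n^2)=o(\lambda_q).
\end{equation}

Suppose that \eqref{basic} and \eqref{net} hold but $\|\hat\delta\|_1\ge R$, and put $\delta=R\hat\delta/\|\hat\delta\|_1$. Since $\delta\in\cone(S)$, we have $\|\delta\|_\Sigma\ge R/(4L)$. Since $B$ is convex and $B(0)=0$, we have $\En B(\delta)\le2\lambda_qR$.

Let $U$ and $U'$ be independent copies of the vector that Lemma~\ref{lem:maurey} provides for $\delta$. The point $U/2$ is the midpoint of $\delta$ and $U-\delta$, and $U-\delta$ is the mean of $U-U'$ given $U$. By Jensen's inequality,
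\[
B(\delta)\ge E^*\{2B(U/2)-B(U-U')\}.
\]
Average over the sample, and then use \eqref{net}, \eqref{quad} and Lemma~\ref{lem:maurey}:
\begin{align*}
2\lambda_qR&\ge E^*\big\{Q(U/2)-\tfrac32Q(U-U')\big\}-3Rd_n\\
&\ge\frac{f_l}{16}\|\delta\|_\Sigma^2-\frac{3f_u\sigma_X^2R^2}{2k}-3Rd_n
\ \ge\ \frac{f_lR^2}{512L^2}-3Rd_n=3(\lambda_q-d_n)R .
\end{align*}
This is impossible for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

The growth condition implies $\max(s,s_0)a_n\to0$. Let $w$ range over $X_1,\dots,X_p$ and $\omega$. The $p(p+1)$ variables $w\psi X_l$ are bounded and have mean zero, so Lemma~\ref{lem:bern} gives $\max_w\|\En(w\psi X)\|_\infty=O_p(a_n)$. By \eqref{key1} and \eqref{key3} with $\bar\delta=0$, and by Proposition~\ref{prop:qr},
\begin{equation}\label{main}
\max_w|\En(wD)|\le\max_w\|\En(w\psi X)\|_\infty\|\hat\delta\|_1+b_X\En B(\hat\delta)=O_p(sa_n^2).
\end{equation}
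This is $o_p(\lambda_e)$. In view of \eqref{scores}, with probability tending to one,
\begin{equation}\label{half}
\|\En\{(e+D)X\}\|_\infty\le\lambda_e/2,\qquad\|\En(\omega X_{-j})\|_\infty\le\lambda_m/2 .
\end{equation}
By Lemma~\ref{lem:re} with $t=u=\log p$, the events $\cE(L)$ and $\cE(s_0^{1/2}/\re)$ also have probability tending to one.

We now apply Lemma~\ref{lem:lasso} with $\eta=0$. For $\hat\theta$, use \eqref{dict}. For the constrained estimator, do the same with $V=\{v:v_j=0\}$. For $\hat\gamma$, use this subspace with $\xi=\omega$, $\vartheta_{-j}=\gamma^*$, $\vartheta_j=0$, $\lambda=\lambda_m$ and $\ell=s_0^{1/2}/\re$. We obtain
\begin{equation}\label{rates}
\|\check\theta_{-j}-\theta^*_{-j}\|_1=O_p(sa_n),\qquad\|\hat\gamma-\gamma^*\|_1=O_p(s_0a_n).
\end{equation}

By the definition of the score,
\begin{align*}
S_n(\theta_j^*,\check\theta_{-j})-\En(\omega e)
={}&\En(\omega D)-(\hat\gamma-\gamma^*)^\T\En\{(e+D)X_{-j}\}\\
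&-\tau(\check\theta_{-j}-\theta_{-j}^*)^\T\En(\hat\omega X_{-j}).
\end{align*}
The first term is $O_p(sa_n^2)$ by \eqref{main}. The second is $O_p(s_0a_n^2)$ by \eqref{half} and \eqref{rates}. The third is $O_p(sa_n^2)$ by \eqref{rates}, because optimality in \eqref{proj} gives $\|\En(\hat\omega X_{-j})\|_\infty\le\lambda_m$. This proves the expansion, and its remainder is $o_p(n^{-1/2})$.

The variable $\omega e$ has mean zero, variance $\sigma_{\rm s}^2$ and a bounded third absolute moment. The Lindeberg--Feller theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

The score is affine in $\theta_j$ with slope $-\tau\En(X_j\hat\omega)$, so \eqref{debias} gives
\[
\tau(\widetilde\theta_j-\theta_j^*)=S_n(\theta_j^*,\hat\theta_{-j})/\En(X_j\hat\omega).
\]
By \eqref{rates}, the denominator differs from $\En(X_j\omega)$ by at most $b_X^2\|\hat\gamma-\gamma^*\|_1=o_p(1)$. The variable $X_j\omega$ is bounded and has mean $\sigma_\omega^2$, so the denominator is $\sigma_\omega^2+o_p(1)$. Theorem~\ref{thm:score} and Slutsky's theorem give the result. \qed

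\section{Proofs of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:maurey}}

With probability $|v_l|/R$, draw the vertex whose $l$th entry is $R\,{\rm sign}(v_l)$. Let $U$ be the average of $k$ independent draws. Then $E^*U=v$, and for each $x\in\RR^p$ the variance of $x^\T U$ is at most $(R/k)\sum_l|v_l|x_l^2$. Set $x=X$ and apply $E$ or $\En$. \qed

\subsection{Proof of Lemma~\ref{lem:re}}

Let $k=\lceil32(28\sigma_X\ell)^2\rceil$. For $y\in\cM(1,k)$, apply Lemma~\ref{lem:bern} to $W=-(X^\T y)^2$ with $\nu=m_4^{1/2}\|y\|_\Sigma^2$, $c=0$ and $x=k\log(2p)+u$. Apply it also to each $W=X_l^2$ with $\nu=\sigma_Xb_X$, $c=b_X^2/3$ and $x=2t$. If $C_0$ is large, then with probability at least $1-e^{-u}-pe^{-2t}$,
\[
\|y\|_n^2\ge\tfrac{15}{16}\|y\|_\Sigma^2\ \text{ for all }y\in\cM(1,k),\qquad\max_l\En(X_l^2)\le2\sigma_X^2 .
\]
By homogeneity it suffices to consider $v$ with $1=\|v\|_1\le28\ell\|v\|_\Sigma$. With $U$ from Lemma~\ref{lem:maurey},
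\[
\|v\|_n^2=E^*\|U\|_n^2-E^*\|U-v\|_n^2\ge\tfrac{15}{16}\|v\|_\Sigma^2-2\sigma_X^2/k\ge\tfrac78\|v\|_\Sigma^2 ,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:lasso}}

First-order optimality along the segment from $v$ to $0$ gives
\[
\|v\|_n^2\le\En(\xi X^\T v)+\lambda(\|\vartheta\|_1-\|\vartheta+v\|_1)\le\En(\xi X^\T v)+\lambda(\|v_S\|_1-\|v_{S^c}\|_1).
\]
By \eqref{noise},
\[
\|v\|_n^2\le\tfrac12\lambda\big(3\|v_S\|_1-\|v_{S^c}\|_1\big)+\eta\lambda\big(2\ell\|v\|_\Sigma-\|v\|_1/14\big).
\]
If $v\in\cone(S)$, then $\|v\|_1\le4\|v_S\|_1\le4\ell\|v\|_\Sigma$. Hence $\frac78\|v\|_\Sigma^2\le\frac72\ell\lambda\|v\|_\Sigma$ on $\cE(\ell)$, and both bounds follow.

If $v\notin\cone(S)$, the first bracket is negative, so the second is positive. Thus $\|v\|_1<28\ell\|v\|_\Sigma$, and we may replace $\eta$ by 1. On $\cE(\ell)$,
\[
0\le\lambda\|v\|_1/14\le2\ell\lambda\|v\|_\Sigma-\tfrac78\|v\|_\Sigma^2\le\tfrac87\ell^2\lambda^2 .
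\]
This gives $\|v\|_\Sigma\le16\ell\lambda/7$ and $\|v\|_1\le16\ell^2\lambda$. \qed

\begin{thebibliography}{99}\small

\bibitem[Barendse(2020)]{B2020}
Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

\bibitem[Barendse(2024)]{B2024}
Barendse, S. (2024). Expected shortfall LASSO. arXiv:2307.01033.

\bibitem[Bassett et~al.(2004)]{BKK2004}
Bassett, G. W., Koenker, R. and Kordas, G. (2004). Pessimistic portfolio allocation and Choquet expected utility. {\it J. Financial Econometrics} 2, 477--492.

\bibitem[Belloni and Chernozhukov(2011)]{BC2011}
Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. {\it Ann. Statist.} 39, 82--130.

\bibitem[Bickel et~al.(2009)]{BRT2009}
Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} 37, 1705--1732.

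\bibitem[Boucheron et~al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\bibitem[Du et~al.(2026)]{D2026}
Du, Z., Escanciano, J. C. and Pei, P. (2026). Backtesting high-dimensional expected shortfall. arXiv:2611.13882.

\bibitem[Fissler and Ziegel(2016)]{FZ2016}
Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. {\it Ann. Statist.} 44, 1680--1707.

\bibitem[Gneiting(2011)]{G2011}
Gneiting, T. (2011). Making and evaluating point forecasts. {\it J. Amer. Statist. Assoc.} 106, 746--762.

\bibitem[He et~al.(2023)]{HTZ2023}
He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. {\it J. R. Stat. Soc. B} 85, 1223--1246.

\bibitem[Knight(1998)]{K1998}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. {\it Ann. Statist.} 26, 755--770.

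\bibitem[Lecu\'e and Mendelson(2017)]{LM2017}
Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. {\it J. Eur. Math. Soc.} 19, 881--904.

\bibitem[Oliveira(2016)]{O2016}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields} 166, 1175--1194. For restricted eigenvalues, see Section~5 of arXiv:1312.2903.

\bibitem[Pisier(1981)]{P1981}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Pollard(1991)]{P1991}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\it Econometric Theory} 7, 186--199.

\bibitem[Rao et~al.(2026)]{R2026}
Rao, H., Weng, T., Jiang, Y. and Guo, X. (2026). Renewable high-dimensional expected shortfall regression. arXiv:2608.01115.

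\bibitem[Rockafellar and Uryasev(2000)]{RU2000}
Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. {\it J. Risk} 2, 21--41.

\bibitem[Steinwart and Christmann(2008)]{SC2008}
Steinwart, I. and Christmann, A. (2008). {\it Support Vector Machines}. Springer.

\bibitem[van de Geer et~al.(2014)]{G2014}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.} 42, 1166--1202.

\bibitem[Wang et~al.(2026)]{W2026}
Wang, Y., Peng, L., Yu, Y. and Lian, H. (2026). Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data. arXiv:2612.03673.

\bibitem[Wu et~al.(2025)]{W2025}
Wu, G., Bradic, J., Tan, K. M. and Zhou, W.-X. (2025). Linear hypothesis testing in high-dimensional expected shortfall regression with heavy-tailed errors. {\it J. Mach. Learn. Res.} 26(102), 1--54.

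\bibitem[Zhang and Zhang(2014)]{ZZ2014}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76, 217--242.

\bibitem[Zhang et~al.(2025)]{ZHTZ}
Zhang, S., He, X., Tan, K. M. and Zhou, W.-X. (2025). High-dimensional expected shortfall regression. {\it J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2024.2448860. arXiv:2307.02695.

\end{thebibliography}
\end{document}
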